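# A Basis-Preconditioned Inexact Interior Point Method Solves Linear Programs of Bounded Circuit Imbalance in Õ(mn) Operations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs whose real $m\times n$ constraint matrix contains an identity block and has circuit imbalance at most a given $K$ after some column scaling. Suppose that dominated parallel columns have been removed and that a given $\rho$ bounds the data and an optimal solution. We prove that an $\epsilon$-feasible, $\epsilon$-optimal point can then be found in $\tilde O(K^{10}mn\log(n\rho/\epsilon))$ expected operations on real numbers. For polylogarithmic $K$, and in particular for integer matrices with bounded subdeterminants, this is nearly linear in the number of matrix entries. No fast matrix multiplication is used.

The algorithm is an inexact interior point method preconditioned by a maximum weight basis. A one-sided condition on the residual allows steps of constant length. We meet this condition with $\tilde O(K^3\sqrt n)$ solves with a single basis, and we show that the basis can be found and applied within the stated bound.

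**Keywords:** Inexact Interior Point Methods, Linear Programming, Basis Preconditioner, Circuit Imbalance, Factorization Norm.

## 1 Introduction

We study the total cost of a basis-preconditioned interior point method for the pair

$$
\begin{array}{llcll}
\min & c^Tx &\qquad& \max & b^Ty\\
\text{s.t.} & Ax=b,\ x\ge0; && \text{s.t.} & A^Ty+s=c,\ s\ge0,
\end{array}\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\mu=x^Ts/n$, and let $e$ be the vector of ones. At a strictly feasible point, an inexact Newton direction satisfies

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=\sigma\mu e-XSe+XSr. \tag{2}
$$

Al-Jeiroudi and Gondzio [1] analysed the infeasible version of this scheme. Their preconditioner uses a *maximum weight basis* $B$, obtained by scanning the columns in order of decreasing weight and keeping each one that is independent of its predecessors. It generalizes the spanning tree preconditioner of [20]. They move the error of the conjugate gradient method into the last equation of (2), bound it in the maximum norm, and give an $O(n^2\log(1/\epsilon))$ bound on the outer iterations. The purpose of such a method is to be cheaper than direct linear algebra. We prove that it can be, whenever the tableaux $A_B^{-1}A$ have moderate entries.

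A *circuit* is a minimal dependent set of columns. The *circuit imbalance* $\kappa(A)\ge1$ is the largest ratio, in absolute value, of two coefficients in the dependency of a circuit. It equals the largest absolute entry of any tableau [10]. We make three assumptions.

- **(A1)** $A=[I,N]$, and no column is zero or a positive multiple of another.
- **(A2)** We are given $K\in[1,n]$ such that $\kappa(AD^*)\le K$ for some unknown positive diagonal $D^*$.
- **(A3)** We are given $\rho\ge1$ that bounds the absolute entries of $A$, $b$, $c$ and of some optimal solution $x^*$.

Slack variables supply the identity block. Without it, every nonsingular linear system would be an instance with $\kappa=1$. The rest of (A1) is the usual removal of dominated columns. If $N$ is integral and its subdeterminants are at most $\Delta\le n$ in absolute value, then (A2) holds with $K=\Delta$.

**Theorem 1.1.** *Assume (A1)–(A3) and let $0<\epsilon<1$. A randomized algorithm returns $x\ge0$ with*

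$$\|Ax-b\|_\infty\le\epsilon,\qquad c^Tx\le c^Tx^*+\epsilon,$$

*using $\tilde O(K^{10}mn\log(n\rho/\epsilon))$ expected operations.*

An operation is an exact arithmetic operation, comparison, square root, exponential, logarithm or uniform random draw. The notation $\tilde O$ hides powers of $\log n$. Throughout, $n$ exceeds an absolute constant, since smaller problems can be solved by enumeration.

Up to logarithmic factors, general dense linear programs can be solved in time $mn+m^{2.5}$ [4] or $n^{\omega+o(1)}$ [6, 12], where $\omega$ is the exponent of matrix multiplication. For $n=O(m)$ neither is known to be nearly linear in $mn$, even with the announced bound $\omega\le9/4$ (see [12]). The algorithms of [9, 22] are exact and depend only logarithmically on the imbalance, but they have a much higher degree in $n$. The first-order method of [7] depends polynomially on the imbalance and needs a superlinear number of products with $A$. For the maximum weight basis, [17] bounds the preconditioned condition number independently of the weights. That bound can be of order $n^2$ even when $\kappa=1$.

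Our proof has three parts.

1. A matrix of rank $l$ and imbalance $K$ has $O(K^{10}l^2)$ pairwise nonparallel columns. We deduce this from the $O(Kl^4)$ bound of [8]. Quadratic bounds were known for bounded subdeterminants [14] and for rank very large relative to $K$ [11], and our argument adapts the spike exclusion of [19]. Storing differences of similar columns, an idea from [2, 3, 5], then gives the basis and a compressed tableau in nearly linear time.
2. A one-sided residual condition reduces the outer iterations to $O(\log(1/\epsilon))$. Jiang, Kyng and Zöcklein [12] also take long steps computed by a mirror method, but they need an explicit orthogonal projector.
3. An inner iteration meets this condition using only the oblique projector of the basis. It is a proximal iteration in the sense of [18]. Correcting a low-rank model only when a step fails is an idea used for matrix games in [13]. We bound the corrections through the factorization norm of the tableau and keep them sparse.

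Section 2 treats the basis, Section 3 the residual and Section 4 the inner iteration. Section 5 states the algorithm and proves Theorem 1.1, and Section 6 concludes.

## 2 The basis preconditioner

We use the following standard facts [10]. The imbalance is invariant under row operations. It does not increase when a column is duplicated, deleted or *contracted*, that is, when the remaining columns are taken modulo it. Also $\kappa([I,N])=\kappa([I,N^T])$.

The first lemma is a simple form of the rescaling in [9].

**Lemma 2.1.** *Under (A1) and (A2), a positive diagonal $D$ with $\kappa(AD)\le K^3$ can be found in $O(mn)$ operations.*

*Proof.* Join basic column $i$ to nonbasic column $j$ when $N_{ij}\ne0$, and take a breadth-first forest of this graph. Choose $D$ so that the tableau of $AD$ has entries $\pm1$ on the forest.

The tree path from a root to a vertex $j$ is a shortest path, hence induced. Keep only the rows of its basic vertices, and the columns of its nonbasic vertices and its two ends. Each remaining row has exactly two nonzeros, equal to $\pm1$, in consecutive columns. These columns therefore form a circuit with coefficients $\pm1$.

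The same circuit has imbalance at most $K$ under the scaling $D^*$. Thus $d_j/d_j^*$ is within a factor $K$ of its value at the root. Every circuit of $A$ lies in one component of the graph, so $\kappa(AD)\le K\cdot K^2$. □

For $x>0$ and a basis $B$, let $P_0^T$ be the $n\times n$ matrix whose rows indexed by $B$ form $X_B^{-1}A_B^{-1}AX$ and whose other rows vanish. Then

$$\operatorname{range}(P_0)\subseteq\operatorname{range}(XA^T),\qquad AX(I-P_0^T)=0. \tag{3}$$

The *factorization norm* $\gamma_2(Y)$ is the least $\gamma$ for which $Y=LR^T$ with all rows of $L$ and $R$ of squared length at most $\gamma$. By [15], it equals the maximum nuclear norm $\|\operatorname{diag}(v)Y\operatorname{diag}(v')\|_*$ over unit vectors $v,v'$. The next proof uses the determinant argument of [16].

**Lemma 2.2.** *If $\kappa(AD)\le\kappa$ and $B$ is a maximum weight basis for the weights $x_j/d_j$, then $\gamma_2(P_0)\le3\kappa(1+\ln n)$.*

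*Proof.* A nonzero $l\times l$ minor of $P_0$ equals $\pm\det(AX)_{B'}/\det(AX)_B$ for a basis $B'$ at most $l$ exchanges from $B$. Each exchange multiplies $|\det(AD)_B|$ by at most $\kappa$, and $B$ maximizes $\prod_{j\in B}x_j/d_j$. So the minor is at most $\kappa^l$ in absolute value.

By the Cauchy–Binet formula, the singular values of $\operatorname{diag}(v)P_0\operatorname{diag}(v')$ satisfy $\sigma_1^2\cdots\sigma_l^2\le\kappa^{2l}/(l!)^2$. Hence $\sigma_l\le3\kappa/l$, and we sum over $l$. □

### 2.1 The number of columns

Call a set of vectors *simple* if they are nonzero and pairwise nonparallel. Let $f(l)$ be the largest size of a simple set of real vectors with rank at most $l$ and imbalance at most $K$. The main theorem of [8] states that $f(l)=O(Kl^4)$.

**Theorem 2.3.** $f(l)=O(K^{10}l^2)$.

*Proof.* We first claim that such a set has at most $f(t)\,l$ elements if all its circuits have at most $t$ elements. This is clear if there is no circuit. Otherwise take a largest circuit $C$ and $v_0\in C$. Every three-element circuit $\{v_0,v,v'\}$ lies in the span of $C$, since otherwise $(C\setminus\{v_0\})\cup\{v,v'\}$ would be a larger circuit. Contracting $v_0$ and removing parallel copies therefore loses at most $f(t)$ elements. It creates no larger circuit, so the claim follows by induction on $l$.

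Now take any simple set of imbalance at most $K$, and an element $v_0$. Call a two-dimensional subspace *rich* if it contains $v_0$ and at least two other elements. Choose one of these other elements in each rich subspace. Modulo $v_0$, the chosen elements form a simple set.

Let $v_1,\dots,v_t$ be a circuit of that set. Then $\sum_ig_iv_i=g_0v_0$ with $g_1,\dots,g_t\ne0$, and we may assume that $|g_1|$ is the smallest of these. The subspace containing $v_i$ has a further element parallel to $v_i+\lambda_iv_0$, where $|\lambda_i|\ge1/K$.

Replace $v_i$ by this further element for all $i$ in a set $J\subseteq\{2,\dots,t\}$. Together with $v_0$, the resulting vectors have a unique dependency up to scale. In it, $v_1$ has coefficient $g_1$ and $v_0$ has coefficient $-(g_0+\sum_{i\in J}g_i\lambda_i)$. Take $J$ to index either all positive or all negative terms $g_i\lambda_i$. For one of these choices the second coefficient has absolute value at least $(t-1)|g_1|/(2K)$. Hence $t\le2K^2+1$.

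By the claim there are $O(K^9l)$ rich subspaces, and each contains at most $f(2)=O(K)$ elements. Contracting $v_0$ gives $f(l)\le f(l-1)+O(K^{10}l)$. □

### 2.2 Computing and applying the tableau

Assume (A1) and (A2). A *block* is a submatrix of a tableau of $[I,A]$, or the transpose of one. Scaling does not affect parallelism. So Theorem 2.3 and the facts above give a number $h=O(K^{10})$ such that

$$\text{on any } l \text{ rows, the nonzero columns of a block form at most } hl^2 \text{ parallel classes.} \tag{4}$$

For a transposed block, unit columns of the tableau add at most $l$ classes, which we absorb in $h$.

**Lemma 2.4.** *Let $Y$ be an $n_1\times n_2$ block. In $\tilde O(n_1n_2)$ expected operations one can find a unit upper triangular $G$, with at most one off-diagonal nonzero per column, such that $YG$ has $\tilde O(n_1\sqrt{hn_2})$ nonzeros.*

*Proof.* Order the rows at random. Let $l_j$ be the length of the longest prefix of column $j$ that is zero or is a multiple of the same prefix of an earlier column. Subtract that multiple of the earlier column, and subtract nothing if the prefix is zero. This defines $G$. To compute it, normalize each column by its first nonzero and insert the columns into a prefix tree.

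The multiplier is zero or a ratio of two entries in one row. So each difference belongs to a set of at most $2n_1n_2^2$ vectors that does not depend on the order. A vector with $t$ nonzeros vanishes on the first $l$ rows with probability at most $\exp(-lt/n_1)$. With probability at least $1/2$, therefore, difference $j$ has $O(n_1\log n/(l_j+1))$ nonzeros for every $j$. We repeat until this holds.

The columns with $l_j<l\le n_1$ have nonzero, pairwise nonparallel prefixes of length $l$. By (4), among the nonzero differences the $i$-th smallest value of $l_j+1$ is at least $\sqrt{i/h}$. Summing over $i\le n_2$ proves the bound. □

**Lemma 2.5.** *The product of an $n_1\times n_2$ block $Y$ and an $n_2\times n_3$ block $Z$ can be computed in $\tilde O(h(n_1n_2+n_2n_3+n_1n_3))$ expected operations.*

*Proof.* Form $Y'=Y^TG_1$ and $Z'=ZG_2$ by Lemma 2.4. Let $J$ be the set of inner indices whose rows in $Y'$ and $Z'$ both have at most four times the respective average number of nonzeros. It contains at least half of the inner indices.

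Summing sparse outer products gives $(Y'_{J,\cdot})^TZ'_{J,\cdot}$ in $\tilde O(hn_2\sqrt{n_1n_3})$ operations. Multiplying by $G_1^{-T}$ and $G_2^{-1}$ costs $O(n_1n_3)$ and yields $Y_{\cdot,J}Z_{J,\cdot}$. Repeat on the remaining inner indices. There are $O(\log n)$ rounds. □

**Theorem 2.6.** *Under (A1) and (A2), for any weights, a maximum weight basis and its tableau can be computed in $\tilde O(hmn)$ expected operations. Afterwards a product with the tableau or its transpose costs $\tilde O(m\sqrt{hn})$.*

*Proof.* Start from the first $m$ columns of $[I,A]$, which we call artificial, and scan the columns of $A$ by decreasing weight. A column is pivoted in if it has a nonzero in a row whose basic column is still artificial. This produces a maximum weight basis.

We organize the scan recursively. A call receives the current tableau columns of an interval $J$ of the order. It returns its set $Q$ of pivot rows and the columns $U_{\cdot,Q}$ of the matrix $U$ that maps the old tableau to the new one. The other columns of $U$ are unit vectors. The matrix $U$ consists of the old basic columns in the new tableau, so it is a block.

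A single column costs $O(m)$. For a longer interval, process the first half, apply its matrix $U_1$ to the second half, process that half to obtain $U_2$, and form the nontrivial columns of $U_2U_1$. This needs two products of blocks, whose factors and results have $O(m|J|)$ entries. By Lemma 2.5 each level of the recursion costs $\tilde O(hmn)$, and so does the final product $UA$.

Finally, apply Lemma 2.4 to the tableau. A product then costs $\tilde O(m\sqrt{hn})+O(n)$, and (A1) and (4) give $n\le2hm^2$. □

## 3 The residual of the inexact Newton method

Let $\mathcal N$ be the set of strictly feasible points with $x_js_j\ge\mu/2$ for all $j$. At such a point take $\sigma=3/4$ and put

$$w=XSe/\mu,\qquad t_j=\frac{3}{4w_j}-1,\qquad \xi=X^{-1}\Delta x,\qquad u=S^{-1}\Delta s.$$

Then $w\ge e/2$, $e^Tw=n$ and $\|t\|_\infty\le1$. The residual in (2) is $r=\xi+u-t$. Our stopping criterion is

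$$\xi\ge-50e,\qquad u\ge-50e,\qquad r\ge-e/8,\qquad w^Tr\le n/8. \tag{5}$$

Individual residuals may be large and positive. This freedom makes the lower bounds on $\xi$ and $u$ attainable.

**Lemma 3.1.** *Suppose that a direction at a point of $\mathcal N$ satisfies (2) and (5). Then the step of length $\alpha=10^{-5}$ stays in $\mathcal N$ and gives $\mu(\alpha)\le(1-\alpha/8)\mu$.*

*Proof.* Since $\Delta x^T\Delta s=0$ and $w^Tt=-n/4$, we have $\mu(\alpha)/\mu=1+\alpha w^T(t+r)/n\le1-\alpha/8$. Positivity follows from $50\alpha<1$.

Decrease $\xi_j$ and $u_j$, keeping both at least $-50$, until their sum is $t_j-1/8$. This can only decrease $(1+\alpha\xi_j)(1+\alpha u_j)$, and afterwards $\xi_ju_j\ge-50\cdot51$. Hence

$$\frac{x_j(\alpha)s_j(\alpha)}{\mu}\ge w_j\Big(1+\alpha\big(t_j-\tfrac14\big)\Big)=w_j\Big(1-\frac{5\alpha}4\Big)+\frac{3\alpha}4\ge\frac12\ge\frac{\mu(\alpha)}{2\mu}.\qquad□$$

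## 4 Convergence of the inner iteration

Let $W=\operatorname{diag}(w)$. This section proves the following result.

**Theorem 4.1.** *Let $w\ge e/2$, $e^Tw=n$ and $\|t\|_\infty\le1$. Let $\gamma_2(P_0)\le\gamma$ for a given $\gamma\in[1,n^4]$. Then vectors $\xi\in\operatorname{range}(I-P_0^T)$ and $u\in W^{-1}\operatorname{range}(P_0)$ satisfying (5) can be found with $\tilde O(\gamma\sqrt n)$ expected products with $P_0$ and $P_0^T$, and $\tilde O(\gamma n^{3/2})$ expected other operations.*

We set

$$M=2000\,n\ln n,\quad \beta=\sqrt M,\quad k=\lceil C_1\sqrt n\ln^4n\rceil,\quad \theta=C_2\gamma\beta\ln n,\quad \bar\eta=\frac1{8\theta}.$$

The constants $C_1,C_2\ge1$ are fixed in Lemma 4.6. Constants hidden in $O(\cdot)$ in the estimates leading to that lemma do not depend on them.

The iteration uses a matrix $P$, initially $P_0$, which is corrected from time to time. It always satisfies

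$$\operatorname{range}(P)\subseteq\operatorname{range}(P_0),\qquad \operatorname{range}(I-P^T)\subseteq\operatorname{range}(I-P_0^T),\qquad \|P\|\le n^{O(1)}. \tag{6}$$

### 4.1 A single step

We work with points $z=(p,q)\in\mathbb R^{2n}$, $z\ge e$. Functions and products of vectors act componentwise. The inner product $\langle\cdot,\cdot\rangle$ gives weight $w_j$ to both components with index $j$. We write $H(z,z')$ for the corresponding norm of $\sqrt z-\sqrt{z'}$. With $\chi=\min(p,96)-\min(q,96)$, define

$$v(z)=\big(W^{-1}PW(q-32e),\ (I-P^T)(p-32e)\big),\qquad v^\circ(z)=\tfrac12(t-\chi,\ t+\chi),\qquad F=v-v^\circ.$$

The vector $v(z)$ is a candidate for $(u,\xi)$ in the required subspaces. The vector $v^\circ(z)$ has entries at least $-49$, and its two halves sum to $t$.

**Lemma 4.2.** *We have $\langle z-32e,F(z)\rangle=\sum_jw_j\delta_j(z)$, where $\delta_j\ge-1/4$. If $p_j,q_j\ge96$, then $\delta_j\ge p_jq_j/8$.*

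*Proof.* The terms containing $P$ cancel. With $p'=p_j-32$ and $q'=q_j-32$, what remains is

$$\delta_j=p'q'+\tfrac12(p'-q')\chi_j-\tfrac12t_j(p'+q').$$

If $p',q'\le64$, this equals $\frac12(p'^2+q'^2-t_jp'-t_jq')\ge-\frac14$. If $p'\ge64\ge q'$, its derivative in $p'$ is $32+(q'-t_j)/2>0$, so the same bound holds. The opposite case is symmetric. If $p',q'\ge64$, then $\chi_j=0$ and $\delta_j\ge p'q'/2\ge p_jq_j/8$. □

A *state* is a tuple $(a,\tau,\nu,\Sigma)$, with point $z=\exp a$. Initially $z=32e$ and the other entries are zero. Its *energy* is

$$E=V+16\langle e,\nu\rangle-n\tau,\qquad V=\langle e,\ z-32e-32\ln(z/32)\rangle\ge0.$$

A *step* of length $\eta$, evaluated at a point $z'$, replaces $a$ by

$$a^+=\max(a-\eta F(z'),0)=a-\eta F(z')+\nu'$$

and adds $(\eta,\nu',\eta v(z'))$ to $(\tau,\nu,\Sigma)$. Put $z^+=\exp a^+$.

The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives $\Delta V\le\langle z^+-32e,a^+-a\rangle-H(z,z^+)^2$. The vector $\nu'\ge0$ is supported where $z^+=1$. So whenever $|\langle z'-z^+,F(z')\rangle|\le n/4$, Lemma 4.2 yields

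$$\Delta E\le-\frac{\eta n}2-H(z,z^+)^2-\eta\sum_jw_j\Big(\delta_j(z')+\frac14\Big). \tag{7}$$

We now describe a *trial* with length $\eta\le\bar\eta$ from a point with $2\langle e,z\rangle\le M$. Put $\lambda^2=\eta/\bar\eta$ and $\hat z_j=\max(p_j,q_j)\le M$. Call $j$ *heavy* if $\hat z_j\ge100\beta$, and *light* otherwise. For heavy $j$, give the smaller of its two components the ceiling $512M/(\lambda^2\hat z_j)$, breaking ties arbitrarily. Give every component the floor $1$, and let $[\cdot]$ clip to these bounds. Compute

$$z^0=[z],\qquad z^{i+1}=[\,z\exp(-\eta F(z^i))\,]$$

for a sufficiently large multiple of $\log n$ iterations. The outcome is decided by the following tests, in this order.

- If an iterate has $H(z,z^i)^2>\beta$, the trial stops as *too long*.
- If $H(z^i,z^{i+1})>\frac14H(z^{i-1},z^i)$, it stops as *noncontracting*.
- If it runs to the end, let $z',z^+$ be its last two iterates. It is *too long* if $z^+$ touches a ceiling. Otherwise it defines a step, which is *accepted* if $\Delta E\le-\bar\eta n/2$ and is *too short* if not.

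Contraction and (6) make (7) valid for every such step. In an iterate that passes the first test, each $\sqrt{z_\iota}$ has moved by at most $\sqrt{2\beta}$. Thus light components stay below $200\beta$, and the larger component of a heavy index stays in $[\hat z_j/2,2\hat z_j]$.

**Lemma 4.3.** *A search with $O(\log^2n)$ trials finds an accepted step or a noncontracting trial.*

*Proof.* Suppose that neither occurs. By (7), the length $\bar\eta$ is not too short, so it is too long. For a large constant $C$, the length $n^{-C}$ is too short, since its ceilings exceed $4M$ and its iterates hardly move. We bisect between these lengths.

Consider a trial that is too short. If a component of $z'$ reached a quarter of its ceiling, Lemma 4.2 would give $\eta w_j\delta_j\ge4\bar\eta M$, and the step would be accepted. So $z^+$ stays below half of every ceiling.

Also $D_0=H(z,z^+)$ satisfies $D_0^2<\bar\eta n/2\le\beta/100$. Clipping gives $H(z,z^0)\le D_0$, and contraction gives $\frac23H(z^0,z^1)\le H(z^0,z^+)\le2D_0$. All iterates therefore lie within $4D_0$ of $z^+$, and hence within $\sqrt\beta/2$ of $z$.

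By (6) and induction on $i$, changing $\eta\ge n^{-C}$ by $\Delta\eta$ changes $\ln z^i$ by at most $n^{O(i+1)}|\Delta\eta|$, as long as this quantity is below one. So a too short length and a too long length differ by at least $n^{-O(\log n)}$. Bisection contradicts this after $O(\log^2n)$ trials. □

### 4.2 Combining the steps

Choose $\ell$ with $200\ln n\le2^\ell\bar\eta<400\ln n$, and let $\varepsilon=1/(\ell+2)$. A *call of level $0$* takes one accepted step. A *call of level $l\ge1$* makes two calls of level $l-1$ in succession. Every call ends by replacing the state with

$$(1-\varepsilon)\cdot(\text{current state})+\varepsilon\cdot(\text{state at the start of the call}). \tag{8}$$

The inner iteration is one call of level $\ell$, and it returns $(u,\xi)=\Sigma/\tau$.

The purpose of (8) is to damp oscillations on every time scale. Let $z_{(0)},z_{(1)},\dots$ be the starting points of the level-0 calls begun so far. For a component $\iota$, define

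$$\operatorname{Var}_\iota=\max_{i_0<i_1<\cdots}\ \sum_{l}\Big(\sqrt{z_{(i_l),\iota}}-\sqrt{z_{(i_{l-1}),\iota}}\Big)^2.$$

**Lemma 4.4.** *At all times $2\langle e,z_{(i)}\rangle\le M$ and $\langle e,\operatorname{Var}\rangle=O(n\log^3n)$. If the call of level $\ell$ finishes, its output satisfies (5).*

*Proof.* Apply the arithmetic-geometric mean inequality to $x$ and $\sqrt{xy}$ with weights $1-2\varepsilon$ and $2\varepsilon$. This gives

$$x^{1-\varepsilon}y^\varepsilon\le(1-\varepsilon)x+\varepsilon y-\varepsilon(\sqrt x-\sqrt y)^2.$$

Let $H_C$ be the distance $H$ between the start and the end of a call $C$. Apart from $\langle e,\exp a\rangle$, the energy is affine in the state. Induction therefore shows that a completed call of level $l$ has

$$\Delta E\le-(1-\varepsilon)^{l+1}\Big(\frac{2^l\bar\eta n}2+\varepsilon\sum_CH_C^2\Big), \tag{9}$$

where the sum runs over the call and its descendants. The leading factor is at least $1/3$.

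Each $z_{(i)}$, and the final point, is reached through a sequence of completed calls. At these states $-n\tau\le E\le0$ and $\tau\le400\ln n$. Thus $V\le400n\ln n$. Since $V\ge\frac12\langle e,z\rangle-64n$, we obtain $2\langle e,z\rangle\le M$. Moreover, (9) gives $\sum H_C^2=O(n\log^2n)$ over all completed calls.

For the variation we use dyadic chaining. Write $\sqrt{z_{(i)}}-\sqrt{z_{(0)}}=\sum_{l<\ell}T_l(i)$. Here $T_l(i)$ is zero if the level-$l$ call containing step $i$ is a first child. Otherwise it is the increment of $\sqrt z$ over that call's elder sibling. Each increment is used on a single interval of values of $i$, so it enters at most two differences in any increasing sequence. By Cauchy–Schwarz, $\langle e,\operatorname{Var}\rangle\le4\ell\sum H_C^2=O(n\log^3n)$.

At the end, (9) gives $\tau\ge2^\ell\bar\eta/6\ge32\ln n$, and $E\le0$ gives $\langle e,\nu\rangle\le n\tau/16$. Steps and (8) preserve the identity

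$$\Sigma=\tau\bar v^\circ+\nu-a+(\ln32)e,$$

in which $\bar v^\circ$ is a convex combination of values of $v^\circ$. Since $0\le a\le2\ln n$, we get $\Sigma/\tau\ge\bar v^\circ-e/16$. This proves the first three conditions in (5). Finally, $w^Tr\le n/16+2n\ln32/\tau\le n/8$. □

### 4.3 Correcting the preconditioner

**Lemma 4.5.** *A noncontracting trial from $z$ yields $\phi,\psi\in\mathbb R^n$ with $|\phi^TP\psi|\ge2\theta$ and*

$$|\phi_j|\le2\lambda\sqrt{\bar p_j/w_j}\,\zeta_j,\qquad |\psi_j|\le2\lambda\sqrt{w_j\bar q_j}\,\zeta'_j. \tag{10}$$

*Here $\|\zeta\|,\|\zeta'\|\le1$, and $\bar z=(\bar p,\bar q)$ satisfies $H(z,\bar z)^2\le3\beta$ and $\lambda^2\bar p_j\bar q_j=O(\beta^2)$.*

*Proof.* Let $\bar z$ be the componentwise maximum of $z^{i-1},z^i,z^{i+1}$. Its two properties follow from the first test and the ceilings. Put $(d_p,d_q)=z^i-z^{i-1}$ and $d'=(d_p',d_q')=z^{i+1}-z^i$. Let $H_1,H_2$ be the corresponding distances, so that $4H_2>H_1>0$.

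Clipping is monotone and nonexpansive in the logarithms, and $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$. Hence

$$\eta\,|\langle d',F(z^i)-F(z^{i-1})\rangle|\ge4H_2^2>H_1H_2.$$

The inner product equals

$$(d_p')^TPWd_q-d_p^TPWd_q'+d_p^TWd_q'-\langle d',v^\circ(z^i)-v^\circ(z^{i-1})\rangle.$$

A change in $z_\iota$ is at most $2\sqrt{\bar z_\iota}$ times the change in $\sqrt{z_\iota}$. So the third term is $O(\beta/\lambda)H_1H_2$. The fourth is $O(\beta)H_1H_2$, because $v^\circ$ is $O(1)$-Lipschitz in $\sqrt z$ and $\bar z_\iota=O(M)$. Together they are at most $H_1H_2/(2\eta)$.

One of the first two terms is therefore at least $H_1H_2/(4\eta)$ in absolute value. For the first, take $\phi=\lambda d_p'/H_2$ and $\psi=\lambda Wd_q/H_1$. For the second, take $\phi=\lambda d_p/H_1$ and $\psi=\lambda Wd_q'/H_2$. In both cases $|\phi^TP\psi|\ge\lambda^2/(4\eta)=2\theta$. □

We make these vectors sparse by dependent rounding, as in [21]. Take two light indices with $0<|\phi_j|<1$, and a nonzero direction supported on them and orthogonal to $P\psi$. Consider the maximal segment through $\phi$ in this direction on which each of the two entries stays between zero and its sign. Move to one of its ends, with probabilities that give mean zero. Repeat until at most one such index remains, and call the result $\tilde\phi$. Then round $\psi$ in the same way against $P^T\tilde\phi$. This takes $O(n)$ operations and gives $\tilde\phi^TP\tilde\psi=\phi^TP\psi$.

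By (10), the norms $\|\phi\|_1$, $\|W\phi\|_1$ and $\|\psi\|_1$ are $O(\beta)$. There are $O(\beta)$ heavy indices, so the rounded vectors have expected support $O(\beta)$. Also $\mathbb E(\tilde\phi_j-\phi_j)^2\le|\phi_j|$, and likewise for $\psi$. Fix a factorization $P_0=LR^T$ with squared row lengths at most $\gamma$. The rounding moves are martingale increments with at most two nonzeros, so

$$\mathbb E\|L^T(\tilde\phi-\phi)\|^2\le2\gamma\,\mathbb E\|\tilde\phi-\phi\|^2=O(\gamma\beta),\qquad \mathbb E\|R^T(\tilde\psi-\psi)\|^2=O(\gamma\beta). \tag{11}$$

Let $\tilde\Phi$ and $\tilde\Psi$ have as columns the rounded vectors found so far, in order. Define

$$\Gamma_{ii'}=\tilde\phi_i^TP_0\tilde\psi_{i'}-\mathbf 1_{i<i'}\,\tilde\phi_i^T\tilde\psi_{i'}.$$

We keep a nonsingular submatrix $\Gamma_{\mathcal I\mathcal J}$, initially empty, together with its inverse. We use

$$P=P_0+P_0\tilde\Psi_{\mathcal J}\,\Gamma_{\mathcal I\mathcal J}^{-1}\,\tilde\Phi_{\mathcal I}^T(I-P_0). \tag{12}$$

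After a noncontracting trial we make a *correction* and restart the search. The correction adds the new index to $\mathcal I$ and $\mathcal J$. By (12), the new Schur complement is exactly $\tilde\phi^TP\tilde\psi$. Hence the potential

$$\Pi=|\det\Gamma_{\mathcal I\mathcal J}|/\theta^{|\mathcal I|}$$

at least doubles. Then, while the inverse has an entry of absolute value above one, we delete the corresponding row and column of $\Gamma_{\mathcal I\mathcal J}$. By Cramer's rule this increases $\Pi$. Afterwards (6) holds. Each insertion or deletion updates the inverse in $O(|\mathcal I|^2)$ operations.

**Lemma 4.6.** *There are absolute constants $C_1,C_2,C_3$ such that, with probability at least $1/2$, fewer than $k$ corrections occur and their vectors have at most $C_3k\beta$ nonzeros in total.*

*Proof.* For the analysis, keep a reference point $z^{\rm ref}=(p^{\rm ref},q^{\rm ref})$, initially $\beta e$. At each $z_{(i)}$, reset $z^{\rm ref}_\iota$ to $\max(z_\iota,\beta)$ if the two differ by more than a factor of four. Between resets $\sqrt{z_\iota}$ moves by at least $\sqrt\beta$. By Lemma 4.4 there are $O(l_0)$ resets in total, where $l_0=\lceil\sqrt n\ln^3n\rceil$.

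Put $\varrho_j^2=w_jq_j^{\rm ref}/p_j^{\rm ref}$. At a correction we have $q^{\rm ref}_j=O(\bar q_j+\beta)$, $\bar p_j=O(p_j^{\rm ref})$ and $p^{\rm ref}_j\ge\beta$. Thus

$$\lambda^2\bar p_j\,q_j^{\rm ref}/p_j^{\rm ref}=O(\lambda^2\bar p_j\bar q_j/\beta+\beta)=O(\beta),$$

and the same holds with $p$ and $q$ exchanged. By (10), $\|\varrho\phi\|^2+\|\psi/\varrho\|^2=O(\beta)$. On light indices $\varrho_j^2=\Theta(w_j)$, so the rounded vectors satisfy the same bound in expectation.

Over the first $k$ corrections, or all of them if there are fewer, add up

- the support sizes of $\tilde\phi$ and $\tilde\psi$,
- the quantities $\|\varrho\tilde\phi\|^2+\|\tilde\psi/\varrho\|^2$, and
- the two squared norms in (11), divided by $\gamma$.

Each correction contributes $O(\beta)$ in conditional expectation. With probability at least $1/2$ the total is at most $C_3k\beta$. Suppose that this holds and that $k$ corrections occur. We split each of the two terms of $\Gamma$ into a part of low rank and a part of small nuclear norm.

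*The term $\tilde\Phi^TLR^T\tilde\Psi$.* Let $z^{\max}$ be the componentwise maximum of the $k$ points $\bar z$. Lemmas 4.4 and 4.5 give

$$\langle e,z^{\max}\rangle=O(n\log^3n+k\beta)=O(k\beta).$$

By (10), the unrounded matrix is $\Phi=\Lambda Z$, where $\Lambda=\operatorname{diag}(2\sqrt{p^{\max}/w})$ and $\|Z\|_F^2\le k$. Since $\|\Lambda L\|_F^2=O(\gamma k\beta)$, removing the $l_0$ largest singular values of $\Lambda L$ leaves squared spectral norm $O(\gamma k\beta/l_0)$.

Including the rounding error, $\tilde\Phi^TL$ is a matrix of rank at most $l_0$ plus one of squared Frobenius norm $O(C_1k\gamma\beta\ln n)$. The same holds for $\tilde\Psi^TR$. Their product is therefore a matrix of rank at most $2l_0$ plus one of nuclear norm $O(C_1k\gamma\beta\ln n)$.

*The triangular term.* For each $j$, divide $1,\dots,k$ into maximal intervals on which $\varrho_j$ is constant. There are $O(l_0)$ boundaries in all. The products $\tilde\phi_{ij}\tilde\psi_{i'j}$ with $i<i'$ in different intervals contribute one rank-one matrix per boundary.

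The remaining products sum to $\mathbf 1_{i<i'}\hat\phi_i^T\hat\psi_{i'}$, for vectors with one coordinate per pair of an index $j$ and one of its intervals. The vector $\hat\phi_i$ has the value $\varrho_j\tilde\phi_{ij}$ at the interval containing $i$, and zero at the other intervals. The vector $\hat\psi_i$ is defined in the same way from $\tilde\psi_{ij}/\varrho_j$.

Repeated halving partitions $\{i<i'\}$ into $O(\log n)$ families of rectangles, with disjoint rows and disjoint columns within each family. Each family contributes nuclear norm at most $\|\hat\Phi\|_F\|\hat\Psi\|_F=O(k\beta)$.

*Conclusion.* A minor of order $l$ is at most the product of the $l$ largest singular values, and $\|\Gamma\|\le n^{O(1)}$. The two splittings therefore give

$$k\ln2\le\ln\Pi\le\sum_i\max\Big(0,\ln\frac{\sigma_i(\Gamma)}\theta\Big)\le O(l_0\ln n)+\frac{O(C_1k\gamma\beta\ln n)}{\theta}=O\Big(\frac k{C_1}+\frac{C_1k}{C_2}\Big).$$

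This is impossible once $C_1$, and then $C_2$, is large enough. □

*Proof of Theorem 4.1.* Start again from the beginning whenever the $k$-th correction occurs or the total support exceeds $C_3k\beta$. By Lemma 4.6, at most two attempts are needed on average.

An attempt makes at most $2^\ell+k=\tilde O(\gamma\sqrt n)$ searches, each with $O(\log^3n)$ products with $P$ and $P^T$. By (12), each such product needs two products with $P_0$ or $P_0^T$, and $O(n+k\beta+k^2)=\tilde O(n)$ other operations. The corrections need $O(k)$ further products and $\tilde O(n^{3/2})$ operations in total. Lemma 4.4 and (6) give the required properties of the output. □

## 5 Convergence of the path-following algorithm

### 5.1 The algorithm

1. Given a point of $\mathcal N$ and a positive diagonal $D$ with $\kappa(AD)\le\kappa$, set $\gamma=3\kappa(1+\ln n)$.
2. While $x^Ts>\epsilon$:
   - find a maximum weight basis for the weights $x_j/d_j$;
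   - compute $\xi$ and $u$ by Theorem 4.1, with the matrix $P_0$ of this basis;
   - replace $x$ by $x+\alpha X\xi$ and $s$ by $s+\alpha Su$, where $\alpha=10^{-5}$.

The vector $y$ is determined by $s$ and need not be stored. The next theorem does not use (A1)–(A3).

**Theorem 5.1.** *Let $A$ have full row rank, let $D$ and a bound $\kappa(AD)\le\kappa\le n^3$ be given, and start from $(x^0,y^0,s^0)\in\mathcal N$. The algorithm stops after $O(\log(2+n\mu_0/\epsilon))$ iterations. Each iteration uses one basis and, in expectation, $\tilde O(\kappa\sqrt n)$ solves with $A_B$ and $A_B^T$, as many products with $A$ and $A^T$, and $\tilde O(\kappa n^{3/2})$ other operations.*

*Proof.* By Lemma 2.2, Theorem 4.1 applies. By (3), $AX\xi=0$ and $Su=\mu X^{-1}Wu\in\operatorname{range}(A^T)$. So the direction satisfies (2) and (5), and Lemma 3.1 gives the iteration bound. A product with $P_0$ or $P_0^T$ needs one basis solve and one product with $A$ or $A^T$. □

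*Proof of Theorem 1.1.* We obtain a starting point from the auxiliary problem of [22]. With $\Omega=10n\rho^3/\epsilon$, it is

$$\min\ c^Tx+\Omega e^Tx'\quad\text{s.t.}\quad Ax-Ax'=b,\quad x+\bar x=8\rho e,\quad x,\bar x,x'\ge0. \tag{13}$$

Take $x=\bar x=4\rho e$ and $x'=4\rho e-(b,0)$. Take the dual multipliers $0$ and $-\Omega e$, which give the slacks $(c+\Omega e,\Omega e,\Omega e)$. All complementarity products lie in $[3\rho\Omega,5\rho\Omega]$, so this point is in $\mathcal N$.

The kernel of the matrix in (13) consists of the vectors $(g,-g,g')$ with $(g,g')\in\ker[A,-A]$. Scale each of the three groups by the matrix $D$ of Lemma 2.1. The imbalance is then at most $K^3$. By Theorem 5.1, the gap falls below $\epsilon$ in $O(\log(n\rho/\epsilon))$ iterations.

The solution $x^*$ extends to a feasible point of (13) with $x'=0$. So the final iterate satisfies $c^Tx+\Omega e^Tx'\le c^Tx^*+\epsilon$. This proves the objective bound and gives $\Omega e^Tx'\le10n\rho^2$. Hence

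$$\|Ax-b\|_\infty=\|Ax'\|_\infty\le\rho\,e^Tx'\le\epsilon.$$

It remains to reduce the linear algebra for (13) to that for $A$. Only the columns of $x_j$ and $\bar x_j$ have a nonzero in row $m+j$. The one that comes first in the weight order is therefore basic. Pivot on it for every $j$. In the first $m$ rows it becomes zero, and the other two columns with index $j$ become $\pm A_j$.

The rest of the basis is thus a maximum weight basis of $A$, where each column is represented by the heavier of its two copies. A product with the tableau of (13), or with its transpose, costs one product with the corresponding tableau of $A$ or its transpose, and $O(n)$ further operations.

By Theorems 2.6 and 4.1, and since $n\le2hm^2$, the expected cost of an iteration is

$$\tilde O(hmn)+\tilde O(K^3\sqrt n)\cdot\tilde O(m\sqrt{hn})=\tilde O(K^{10}mn).\qquad□$$

## 6 Conclusions

Under (A1)–(A3) with polylogarithmic $K$, the maximum weight basis leads to an interior point method whose cost per digit is nearly that of reading a dense constraint matrix. Two properties of the tableau account for this. Its small factorization norm limits the number of inner iterations, and its few parallel classes make each of them cheap.

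The bounds count exact real operations, and we have not analysed rounding errors. For a sparse matrix, Theorem 1.1 gives $mn$ rather than the number of nonzeros, although Theorem 5.1 can use any sparse factorization of the basis. The constants and the exponent of $K$ have not been optimized, and we make no claim of practical efficiency.
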